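# Necessary and Sufficient Conditions for Uniform Consistency of Asymmetric Kernel Density Estimators for Length Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the estimation of a density $f$ on $[0,\infty)$ from a sample with the length biased density $\mu^{-1}xf(x)$. Chaubey and Li proposed two asymmetric kernel estimators, with a smoothing parameter $v_n$ and a shift $\varepsilon_n$, and gave sufficient conditions for their uniform strong consistency under a Lipschitz assumption. For a class of kernels containing their Gamma kernel, we give an integral test for uniform consistency that is necessary and sufficient for every $f$ with finite mean. For convergence in probability the parameters may be any null sequences. For almost sure convergence, sufficiency requires monotone parameters and, when $f(0)=0$, a decay condition on $\varepsilon_n$.

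When $f$ is uniformly continuous and $f(0)>0$, uniform consistency in probability holds exactly when $nv_n\varepsilon_n^2/\log(1/v_n)\to\infty$. For such $f$, under regularity conditions on the parameters, we find the exact almost sure size of the maximal deviation over the half-line. With a continuity condition at the origin we also obtain its Gumbel limit, down to this threshold.

## 1 Introduction

When units are sampled with probability proportional to their size, the observations $X_1,X_2,\ldots$ are i.i.d. with density

$$g(x)=\mu^{-1}xf(x),\qquad x\ge0, \tag{1.1}$$

where $f$ is the density of interest and $\mu=\int xf(x)\,dx<\infty$. Since $EX_1^{-1}=1/\mu$, the harmonic mean $\hat\mu=n/\sum_{i\le n}X_i^{-1}$ of Cox [10] is strongly consistent for $\mu$. Estimators of $f$ with symmetric kernels are due to Bhattacharyya *et al.* [4] and Jones [13]. To keep all the mass on the half-line, Chaubey and Li [8], adapting Chaubey, Sen and Sen [9], introduced

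$$\tilde f_n^+(x)=\frac{\hat\mu}{ny^2}\sum_{i=1}^n q_{v_n}\Big(\frac{X_i}{y}\Big),\qquad \hat f_n^+(x)=\frac{\hat\mu}{ny^3}\sum_{i=1}^n X_i\,q_{v_n}\Big(\frac{X_i}{y}\Big),\qquad y=x+\varepsilon_n. \tag{1.2}$$

Here $q_v$ is a density with mean 1 and variance $v^2$, in practice a Gamma density.

Theorems 2.1 and 2.3 of [8] assert uniform strong consistency on $[0,\infty)$ under a Lipschitz condition and a bandwidth condition. For the Gamma kernel the latter reads

$$nv_n^2\varepsilon_n^2/(\log\log n)^2\to\infty. \tag{1.3}$$

The limit distributions in [8] are pointwise. They assume $EX_1^{-2}<\infty$, which for continuous $f$ forces $f(0)=0$. Kakizawa [14] has since studied the integrated squared error, strong consistency and asymptotic normality of other asymmetric kernel estimators under (1.1). For direct data, Bouezmarni and Scaillet [6] proved uniform consistency of asymmetric kernel estimators on compact sets.

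More is known for the ordinary kernel estimator. Necessary conditions for uniform consistency go back to Schuster [17] and Bertrand-Retali [3], exact rates to Stute [18], and the Gumbel limit to Bickel and Rosenblatt [5]. The work closest to ours is that of Giné, Koltchinskii and Zinn [12] on weighted supremum norms, because on the logarithmic scale (1.2) is a kernel estimator multiplied by an unbounded weight. They obtain necessary and sufficient conditions for a fixed weight, regularly varying bandwidths and densities with controlled oscillation. Their conditions measure the effect of a single extreme observation. Here the weight is cut off at a point that moves with $n$, the density is arbitrary, and clusters of any size can destroy consistency.

In this article we give an integral test that accounts for all such clusters. It removes the Lipschitz condition and weakens (1.3) to

$$\frac{nv_n\varepsilon_n^2}{\log(1/v_n)+\log\log n}\to\infty. \tag{1.4}$$

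Condition (1.4) is also necessary when $f(0)>0$ and $nv_n\varepsilon_n^2$ is nondecreasing. The test shows exactly how much further it can be relaxed when $f(0)=0$. For $f(0)>0$, under the regularity conditions stated below, we also determine the exact size and the limit law of the maximal deviation. We know of no earlier results of these three kinds on the whole half-line for length biased data.

Section 2 states the results and Section 3 applies them to standard distributions. The proofs are in the appendix.

## 2 Preliminary Notions and Main Results

Throughout, $v_n>0$ and $\varepsilon_n\ge0$ tend to zero. We study

$$f_n(x)=\frac{\hat\mu}{\mu}\,T_n(x+\varepsilon_n),\qquad T_n(y)=\frac{\mu}{nv_ny^2}\sum_{i=1}^nK_{v_n}\Big(\frac{\log(X_i/y)}{v_n}\Big), \tag{2.1}$$

with $T_n(0)=0$. The choices $K_v(s)=vq_v(e^{vs})$ and $K_v(s)=ve^{vs}q_v(e^{vs})$ give the two estimators in (1.2). For a fixed $c_0>0$ put

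$$\|H\|_*=\sup_s e^{c_0|s|}\big(|H(s)|+|H'(s)|\big).$$

All results assume the following condition.

**A.** $K_v\ge0$ is continuously differentiable and $\|K_v-K\|_*=O(v)$ as $v\to0$. Here $K$ is a strictly positive $C^3$ probability density with $|K^{(j)}(s)|\le Ce^{-2c_0|s|}$ for $0\le j\le3$.

**Remark 1:** For the Gamma kernel, Stirling's formula gives

$$ve^{vs}q_v(e^{vs})=(2\pi)^{-1/2}(1+O(v^2))\exp\{-v^{-2}(e^{vs}-1-vs)\}.$$

Use Taylor's formula on $|s|\le1/v$, together with $e^x-1-x\ge e^{-1}\min(x^2,|x|)$. This shows that both estimators satisfy A, with $K$ the standard normal density. We do not use the hypothesis $\sup_{u,v}uq_v(u)<\infty$ of [8], which cannot hold for densities concentrating at 1.

### 2.1 Uniform Consistency

For $\delta>0$ define

$$\rho_v(y)=\min\Big\{\frac12,\ \int_0^1f(ye^{vs})\,ds\Big\},\qquad J_n(\delta)=\int_{\varepsilon_n}^\infty y\,\rho_{v_n}(y)^{\lceil\delta nv_ny^2\rceil}\,dy. \tag{2.2}$$

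Up to a constant factor, the exponent is the number of observations near $y$ needed to raise the estimate by $\delta$.

**Theorem 2.1** *Assume A, and let $f$ be any density on $[0,\infty)$ with finite mean.*

*(a) $\sup_{x\ge0}|f_n(x)-f(x)|\to0$ in probability if and only if $f$ is uniformly continuous and $nJ_n(\delta)\to0$ for every $\delta>0$.*

*(b) If $\sup_{x\ge0}|f_n(x)-f(x)|\to0$ almost surely, then $f$ is uniformly continuous and*

$$\sum_nJ_n(\delta)<\infty\quad\text{for every }\delta>0. \tag{2.3}$$

*The converse holds under the following condition.*

**B.** *The sequences $v_n$ and $\varepsilon_n$ are nonincreasing. If $f(0)=0$, then also $\varepsilon_{An}\le\varepsilon_n/2$ for some integer $A$ and all large $n$.*

The last requirement is met by $\varepsilon_n\equiv0$ and by every regularly varying sequence of negative index. Write

$$u_n=nv_n\varepsilon_n^2,\qquad b_n=\log(1/v_n),\qquad L_n=b_n+\log\log n.$$

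**Corollary 2.1** *Assume A, and let $f$ be uniformly continuous.*

*(a) If $u_n/L_n\to\infty$, then $\sup_x|f_n(x)-f(x)|\to0$ almost surely. Condition B is not needed. The parameters may depend on the data, provided $v_n\to0$, $\varepsilon_n\to0$ and $u_n/L_n\to\infty$ almost surely.*

*(b) Let $f(0)>0$ and let the parameters be nonrandom. Uniform consistency in probability holds if and only if $u_n/b_n\to\infty$. If $u_n$ is nondecreasing, uniform strong consistency holds if and only if $u_n/L_n\to\infty$.*

### 2.2 Exact Size of the Maximal Deviation

Now let $f(0)>0$, and put

$$\lambda_n=u_nf(0)/\mu,\qquad \bar f_n(x)=ET_n(x+\varepsilon_n),\qquad D_n=\sup_{x\ge0}|f_n(x)-\bar f_n(x)|.$$

The kernel enters through $I_2=\int K^2$ and

$$\Phi(\theta)=\int(e^{\theta K(s)}-1-\theta K(s))\,ds,\qquad \psi(t)=\inf_{\theta>0}\frac{t+\Phi(\theta)}{\theta}.$$

The function $\psi$ is increasing and concave, and $\psi(t)\sim(2I_2t)^{1/2}$ as $t\to0$.

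**Theorem 2.2** *Assume A and*

**C.** *$f$ is uniformly continuous, $f(0)>0$, and $v_n\varepsilon_n^2=O(n^{-c})$ for some $c>0$;*

**D.** *$\liminf\lambda_n/L_n>0$, and $v_m/v_n\to1$, $\varepsilon_m/\varepsilon_n\to1$ whenever $n\to\infty$ and $m/n\to1$.*

*Then*

$$\limsup_{n\to\infty}\frac{D_n}{f(0)\,\psi(L_n/\lambda_n)}=1\quad a.s.$$

*If also $b_n/\log\log n\to\infty$, the upper limit is a limit.*

**Remark 2:** When $\lambda_n/L_n\to\infty$, the denominator is equivalent to $\{2I_2\mu f(0)L_n/u_n\}^{1/2}$. When $\lambda_n/L_n\to c\in(0,\infty)$, the theorem gives the exact amount of inconsistency:

$$\limsup_n\ \sup_x|f_n(x)-f(x)|=f(0)\psi(1/c)\quad a.s.$$

Constants of this Poisson type are known for increments of the empirical process; see Deheuvels and Mason [11].

### 2.3 Limit Distribution of the Maximal Deviation

Let $\kappa=(\int K'^2/I_2)^{1/2}$ and $h(a)=\sup_{\theta\in\mathbb R}\{\theta a-\Phi(\theta)\}$, and define

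$$\Xi_n(a)=\frac{\kappa}{4\pi v_nb_n}\big\{e^{-\lambda_nh(a)}+e^{-\lambda_nh(-a)}\big\}.$$

**Theorem 2.3** *Assume A, C and*

**E.** *$\lambda_n/b_n\to\infty$, and $b_n\sup_{x\le B\varepsilon_n}|f(x)-f(0)|\to0$ for every $B>0$.*

*For large $n$, let $a_n\in(0,1/2)$ solve $\Xi_n(a_n)=1$. Then, for every real $x$,*

$$\Pr\Big\{\Big(\frac{2\lambda_nb_n}{I_2}\Big)^{1/2}\Big(\frac{D_n}{f(0)}-a_n\Big)\le x\Big\}\to\exp(-e^{-x}).$$

*One may replace $a_n$ by the Gaussian centering*

$$a_n^G=\Big\{\frac{2I_2}{\lambda_n}\log\frac{\kappa}{2\pi v_nb_n}\Big\}^{1/2}$$

*if and only if $\lambda_n/b_n^3\to\infty$.*

**Remark 3:** If $(1+x)|f'(x)|$ is bounded, then (4.1) below gives $\sup|\bar f_n-f|=O(v_n+\varepsilon_n)$. In that case $f$ may replace $\bar f_n$ in Theorem 2.2 when $(v_n+\varepsilon_n)^2\lambda_n/L_n\to0$, and in Theorem 2.3 when $(v_n+\varepsilon_n)^2\lambda_nb_n\to0$.

## 3 Some Standard Distributions

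Take $v_n=n^{-\alpha}$ and $\varepsilon_n=n^{-\beta}$ with $\alpha,\beta>0$. Let $f$ be uniformly continuous, with $f(x)\asymp x^\gamma$ near zero for some $\gamma\ge0$. Then $f_n$ is uniformly strongly consistent if and only if

$$\alpha+2\beta<1\qquad\text{or}\qquad\alpha<\frac{\gamma}{\gamma+2}. \tag{3.1}$$

The first case is covered by Corollary 2.1. Suppose therefore that $\alpha+2\beta\ge1$. If $\alpha\ge1$, then $J_n(\delta)$ does not tend to zero. If $\alpha<1$ and $\delta\le1/4$, then $y_0=(\delta nv_n)^{-1/2}\ge2\varepsilon_n$, and

$$c\int_{y_0/2}^{y_0}y^{1+\gamma}dy\le J_n(\delta)\le C\int_0^\infty y^{1+\gamma}2^{-\delta nv_ny^2}dy.$$

Thus $J_n(\delta)\asymp n^{-(1-\alpha)(\gamma+2)/2}$, and (2.3) gives (3.1).

The upper bound uses only $f(x)=O(x^\gamma)$, which the lognormal density satisfies for every $\gamma$. Table 1 lists the distributions simulated in [8]. For all of them, (1.3) requires $2\alpha+2\beta<1$.

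Table 1: Exact regions of uniform strong consistency

| Distribution | Region |
|---|---|
| $\chi^2_2$, mixture of two exponentials | $\alpha+2\beta<1$ |
| Weibull with shape 2 | $\alpha+2\beta<1$ or $\alpha<1/3$ |
| $\chi^2_6$ | $\alpha+2\beta<1$ or $\alpha<1/2$ |
| Lognormal | $\alpha<1$ |

For the Gamma kernel, with $f(0)>0$ and $\alpha+2\beta<1$, Theorem 2.2 becomes

$$\Big(\frac{nv_n\varepsilon_n^2}{\log n}\Big)^{1/2}D_n\to\Big(\frac{\alpha\mu f(0)}{\sqrt\pi}\Big)^{1/2}\quad a.s.$$

## 4 Appendix

### 4.1 Two Lemmas

We often drop the index $n$ from the parameters. Constants $c,C$ do not depend on $n$.

Let $P$ be the law of $Z_i=\log X_i$. It has density $e^{2z}f(e^z)/\mu$. Put

$$N_n=\sum_{i\le n}\delta_{Z_i},\qquad M_n=N_n-nP,\qquad H_{z,v}(w)=H((w-z)/v).$$

We write $H_z$ for $H_{z,v_n}$, and $\nu(H)$ for $\int H\,d\nu$. For $y=e^z$,

$$ET_n(y)=\int K_v(s)e^{2vs}f(ye^{vs})\,ds,\qquad T_n(y)-ET_n(y)=\frac{\mu M_n((K_v)_z)}{nvy^2}. \tag{4.1}$$

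Fix a smooth function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. By A, $\|K-K\chi(\cdot/R)\|_*=O(e^{-c_0R/2})$ as $R\to\infty$.

**Lemma 4.1** *Let $f$ be bounded. There are $C,v_0>0$ with the following property. For $n\ge1$, $v\le v_0$, $z_0\in\mathbb R$ and $t\ge1$, outside an event of probability at most $Cv^{-1}e^{-t}$,*

$$|M_m(H_{z,v'})|\le C\|H\|_*\frac{v'}{v}\big\{(nve^{2z}t_z)^{1/2}+t_z\big\},\qquad t_z=t+2\log(1+|z-z_0|),$$

*simultaneously for all $m\le n$, $v'\in[v,v_0]$, $z\in\mathbb R$ and $H\in C^1$.*

**Proof:** For an interval $I$, let $\omega(I)$ be the supremum of $|M_m(I')|$ over $m\le n$ and subintervals $I'\subset I$. For fixed $m$, apply Bernstein's inequality to $N_m(I)$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on $N_m(I)$. Then apply Etemadi's maximal inequality. The result is

$$\Pr\big[\omega(I)>C\{(nP(I)t)^{1/2}+t\}\big]\le12e^{-t}.$$

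Use this for the cells $[w_j,w_j+v)$, where $w_j=z_0+jv$, with $t_{w_j}$ in place of $t$. Each cell has $P$-measure at most $Cve^{2w_j}$. The exceptional probabilities sum to at most $Cv^{-1}e^{-t}$.

Integration by parts on each cell gives

$$|M_m(H_{z,v'})|\le C\|H\|_*\sum_je^{-c_0|w_j-z|/v'}\,\omega([w_j,w_j+v)).$$

Replacing $z$ by $w_j$ multiplies $e^{2z}$ and $t_z$ by at most $e^{2|w_j-z|}$. Take $v_0\le\min(1,c_0/4)$. The claim then follows from $\sum_je^{-c_0|w_j-z|/(2v')}\le Cv'/v$. ∎

Apply the lemma with $n=2^k$, $v=2^{-l}$, $z_0=0$ and $t=2\log(1/v)+2\log\log n$. The exceptional probabilities are $O(2^{-l}k^{-2})$, which is summable over $k$ and $l$.

If $\liminf u_n/L_n>0$, then $|\log\varepsilon_n|\le\log n$ eventually. So almost surely, for all large $n$,

$$\frac{|M_n(H_z)|}{nv_ne^{2z}}\le C\|H\|_*\Big(\frac{L_n}{u_n}\cdot\frac{\varepsilon_n}{e^z}\Big)^{1/2}\quad\text{for all }H\text{ and all }z\ge\log\varepsilon_n. \tag{4.2}$$

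The null set does not depend on the parameter sequences.

Alternatively, take $z_0=\log\varepsilon_n$ and $t=2b_n$. This shows that, if $\liminf u_n/b_n>0$, then (4.2) holds with $b_n$ in place of $L_n$, with probability $1-O(v_n)$.

For lower bounds we use the standard device of Poissonization.

**Lemma 4.2** *Let $0<\eta\le1/4$ and let $H\ge0$ be bounded. For each $n$, take a countable set of points $z$ for which the sets $\{H_z>0\}$ are disjoint, and thresholds $t_n(z)$. Let $\Pi$ be a Poisson process with mean measure $(1-2\eta)nP$, and put*

$$p_n=\sum_z\Pr\{\Pi(H_z)\ge t_n(z)\},$$

*assumed finite. Let $E_n$ be the event that, for one of these $z$,*

$$N_n(H_z)\ge t_n(z)+\Big[(2\eta n-\sqrt n\log n)P(H_z)-2\{nP(H_z^2)\}^{1/2}\Big]_+.$$

*If $\Pr(E_n)\to0$, then $p_n\to0$. If $\sum p_n/n=\infty$, then almost surely $E_n$ occurs infinitely often.*

**Proof:** Let $R_n$ be independent Poisson variables with means $(1-2\eta)n$, independent of the data. For large $n$, the event $|R_n-ER_n|\le\sqrt n\log n$ has probability at least $1-n^{-2}$. On this event, realize $\Pi$ as the last $R_n$ of $Z_1,\ldots,Z_n$. Only indices greater than $\eta n$ are used.

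Let $A_n$ be the part of this event on which $\Pi(H_z)\ge t_n(z)$ for some $z$. The variables $\Pi(H_z)$ are independent, so

$$\Pr(A_n)\ge1-e^{-p_n}-n^{-2}.$$

Condition on $R_n$ and $\Pi$, and select one successful $z$. Chebyshev's inequality for the remaining observations gives $\Pr(E_n\mid A_n)\ge3/4$. This proves the first assertion.

For the second, maximize $p_n$ over each dyadic block of indices and keep a suitable residue class of blocks. This gives indices $n_k$ with $n_{k-1}\le\eta n_k$ and $\sum p_{n_k}=\infty$. The events $A_{n_k}$ are independent, so infinitely many of them occur.

Moreover, $A_{n_k}\cap E_{n_k}$ is independent of the later events $A_{n_l}$. Decompose according to the last $A_{n_k}$ that occurs in a finite range of $k$, and let the range grow. This gives $\Pr(\bigcup_{k\ge k_0}E_{n_k})\ge3/4$ for every $k_0$. The Hewitt–Savage zero-one law completes the proof. ∎

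Finally, suppose $\Pi$ has mean measure $\nu$, and let $\Lambda(\theta)=\nu(e^{\theta H_z}-1)$. Chebyshev's inequality under the exponentially tilted law gives, for $\theta>0$,

$$\Pr\big\{\Pi(H_z)\ge\Lambda'(\theta)-2\Lambda''(\theta)^{1/2}\big\}\ge\tfrac34\exp\big\{\Lambda(\theta)-\theta\Lambda'(\theta)-2\theta\Lambda''(\theta)^{1/2}\big\}. \tag{4.3}$$

### 4.2 Proof of Theorem 2.1

*Reductions.* For large $n$, the function $f_n$ is continuous on $[0,\infty)$ and vanishes at infinity. As in Schuster [17], uniform consistency therefore forces $f$ to be uniformly continuous. We assume this from now on.

Then $f$ vanishes at infinity, so $z\mapsto f(e^z)$ is bounded and uniformly continuous. By (4.1), $ET_n\to f$ uniformly on $(0,\infty)$. Since $\hat\mu\to\mu$ almost surely, consistency in either sense is equivalent to

$$\sup_{y\ge\varepsilon_n}|T_n(y)-f(y)|\to0 \tag{4.4}$$

in the same sense.

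We treat (a) and (b) together. Call a nonnegative sequence $(x_n)$ *small* if $nx_n\to0$ in case (a), and if $\sum x_n<\infty$ in case (b). Put

$$Q_n(y,\delta)=(nv_n)^{-1}e^{-\delta nv_ny^2}.$$

*Sufficiency.* Suppose that $J_n(\delta)$ is small for every $\delta$.

Integrating over an interval on which $f$ is bounded below gives $J_n(\delta)\ge ce^{-C\delta nv}$. Hence $nv\to\infty$, and $Q_n(y,\delta)$ is small for all fixed $y,\delta>0$.

If $f(0)>0$, integrate instead from $\varepsilon_n$ to a small fixed point. This gives

$$J_n(\delta)\ge c_\delta\,Q_n(\varepsilon_n,C\delta), \tag{4.5}$$

so in this case $Q_n(\varepsilon_n,\delta)$ is small for every $\delta$.

Fix $\delta\in(0,1)$. The constants in Steps 1 and 2 do not depend on $\delta$. If $f(0)>0$, put $y_n=\varepsilon_n$. If $f(0)=0$, choose $x_1>0$ such that $f\le c_1\delta^2$ on $[0,4x_1]$, where $c_1$ is a sufficiently small constant, and put $y_n=x_1/2$.

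We bound $T_m$ by using the sample of size $n$. In case (a), take $n=m$. In case (b), let $n_k$ minimize $Q_n(y_n,\delta)+J_n(\delta/2)$ over $2^k\le n<2^{k+1}$. Then

$$\sum_kn_k\{Q_{n_k}(y_{n_k},\delta)+J_{n_k}(\delta/2)\}<\infty. \tag{4.6}$$

For $2^{k-1}\le m<2^k$, take $n=n_k$. In both cases $m\le n\le4m$, $v_n\le v_m$ and $y_n\le y_m$.

*Step 1: the region $y\ge y_m$.* Apply Lemma 4.1 with $v=v_n$, $z_0=\log y_n$ and $t=\delta nv_ny_n^2$. This $t$ tends to infinity along the indices used. For $z\ge z_0$ we have $t_z\le\delta nv_ne^{2z}$. Hence, outside an event of probability at most $CnQ_n(y_n,\delta)$,

$$\sup_{y\ge y_m}|T_m(y)-ET_m(y)|\le C\sqrt\delta$$

for all $m$ associated with $n$. These exceptional probabilities tend to zero in case (a), and are summable over $k$ in case (b). This settles the case $f(0)>0$.

*Step 2: the region $\varepsilon_m\le y\le x_1/2$, when $f(0)=0$.* Consider a cell $I=[z,z+v_n)$ with $\varepsilon_n\le e^z\le2x_1$. Put

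$$u=nv_ne^{2z},\qquad\rho=\rho_{v_n}(e^z),\qquad r=\lceil\delta u\rceil.$$

Then $nP(I)\asymp u\rho$. Since $r!\ge(r/e)^{r-1}$ and $\rho\le c_1\delta^2$,

$$\Pr\{N_n(I)\ge r\}\le\frac{(nP(I))^r}{r!}\le Cu\rho\Big(\frac{C\rho}{\delta}\Big)^{r-1}\le Cu\rho^{(r+1)/2}\le Cu\rho^{\lceil\delta u/2\rceil}.$$

Sum the last bound over a grid of such cells, and average over the position of the grid. The average is at most $CnJ_n(\delta/2)$. So there is a nonrandom grid for which, outside an event of that probability, every such cell has $N_n(I)<\delta u$. Covering by cells, we then have

$$\#\{i\le n:\ x\le X_i<xe^{v'}\}\le C\delta nv'x^2\qquad(\varepsilon_ne^{v_n}\le x\le x_1,\ \ v_n\le v'\le\log2). \tag{4.7}$$

The observations above $x_1$ contribute at most $Cv_m^{-1}y^{-2}(y/x_1)^{c_0/v_m}$ to $T_m(y)$. This tends to zero uniformly in $y\le x_1/2$.

In case (a), (4.7) shows that the observations in $[\varepsilon e^v,x_1]$ contribute at most $C\delta\sum_je^{-c_0|j|+2v|j|}\le C\delta$. If $\varepsilon>0$, those below $\varepsilon e^v$ contribute, uniformly in $y\ge\varepsilon$, at most

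$$\frac{C}{nv\varepsilon^2}\sum_{i:\,X_i<\varepsilon e^v}e^{-c_0|\log(X_i/\varepsilon)|/v}.$$

The expectation of this expression is at most $C\sup_{x\le2\varepsilon}f(x)$, which tends to zero.

In case (b), by (4.6), the bound (4.7) holds almost surely at $n=n_k$ for all large $k$. We control the observations to the left of $\varepsilon_m$ by using later sample sizes. By monotonicity we may assume $A=2^d$ in B.

Given $0<x\le x_1$, let $i\ge0$ be the least integer with $2^{1-i}\varepsilon_m\le x$. Take $n=n_{k+di}$. Then $A^im\le n\le4A^im$, $\varepsilon_n\le x/2$ and $v_n\le v_m$. So (4.7) gives

$$\#\{l\le m:\ x\le X_l<xe^{v_m}\}\le C\delta mv_mx^2\max(1,\varepsilon_m/x)^d.$$

Apply this at the points $x=ye^{jv_m}\le x_1$, $j\in\mathbb Z$. Since $y\ge\varepsilon_m$, the observations up to $x_1$ contribute at most

$$C\delta\sum_je^{-c_0|j|+(2+d)v_m|j|}\le C\delta.$$

In both cases, therefore, $T_m\le C\delta+o(1)$ on the region, in the required sense. Also $f\le\delta$ there. As $\delta$ is arbitrary, Steps 1 and 2 prove (4.4).

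*Necessity.* Assume (4.4). If $f(0)>0$, put $y_n=\varepsilon_n$. This is eventually positive, because $T_n(0)=0$. If $f(0)=0$, let $y_n$ be a fixed point at which $f$ is positive.

*Step 3: $nvy_n^2\to\infty$.* Suppose that $nvy_n^2$ is bounded along a subsequence, and fix $R$. Along this subsequence, with probability bounded away from zero, no $Z_i$ lies within $Rv$ of $\log y_n$. Conditionally on that event, $T_n(y_n)$ has expectation at most $Ce^{-c_0R/2}$. For large $R$, Markov's inequality contradicts (4.4).

*Step 4: $Q_n(y_n,\delta)$ is small for every $\delta$.* Fix $\theta\in(0,1)$. Let $H=(K-\eta')_+$, with $\eta'>0$ so small that

$$\int H+\frac\theta2\int H^2>1.$$

This function has compact support, and $H\le K_v$ for small $v$.

Take a short interval of fixed length, starting at $\log y_n$, on which $f(e^z)$ is bounded below. Choose in it at least $c_\theta/v$ points $z$ with disjoint sets $\{H_z>0\}$. Apply Lemma 4.2 with $\eta=1/4$ and the thresholds in (4.3). We have

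$$\Lambda'(\theta)\ge\tfrac n2P(H_z+\theta H_z^2),\qquad \theta\Lambda'(\theta)-\Lambda(\theta)\le C\theta^2nvy_n^2,\qquad\Lambda''(\theta)\le Cnvy_n^2,$$

with $C$ independent of $\theta$. By Step 3, on $E_n$ there is a $z$ with

$$T_n(e^z)\ge f(e^z)\Big(\int H+\frac\theta2\int H^2\Big)-o(1).$$

So (4.4) and Lemma 4.2 imply that $p_n/n$ is small. By (4.3), $p_n/n\ge c_\theta Q_n(y_n,2C\theta^2)$ for large $n$. Since $\theta$ is arbitrary, the claim follows.

Because $\rho_v\le1/2$, the part of $J_n(\delta)$ over $[y,\infty)$ is at most $C_\delta Q_n(y,\delta\log2)$. This finishes the proof when $f(0)>0$. When $f(0)=0$, it shows that the part over $[x_1,\infty)$ is small for every fixed $x_1>0$.

*Step 5: the part near zero, when $f(0)=0$.* Take $\delta,x_1,I,u,\rho,r$ as in Step 2, with $\varepsilon_n\le e^z\le x_1$. Apply Lemma 4.2 to a grid of such cells, with $H=1_{[0,1)}$, $\eta=1/4$ and thresholds $r$.

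Since $K$ is positive on $[0,1]$, the event $E_n$ gives $T_n(e^z)\ge c\delta$ at a point where $f(e^z)\le c_1\delta^2\le c\delta/2$. Thus $p_n/n$ is small.

The Poisson mean $m_I=nP(I)/2$ satisfies $cu\rho\le m_I\le r$. Also $r!\le r^{r-1}$, and $r\le2\delta u$ when $r\ge2$. Hence

$$\Pr\{\Pi(I)\ge r\}\ge\frac{m_I}{e}\Big(\frac{m_I}{er}\Big)^{r-1}\ge cu\rho^{2r-1}\ge cu\rho^{\lceil4\delta u\rceil}.$$

By averaging, the grid can be positioned so that

$$\frac{p_n}{n}\ge c\int_{\varepsilon_n}^{x_1}y\,\rho_v(y)^{\lceil4\delta nvy^2\rceil}dy.$$

Together with Step 4, this shows that $J_n(4\delta)$ is small for every $\delta\in(0,1)$. Since $J_n$ is nonincreasing in $\delta$, the proof is complete. ∎

### 4.3 Proof of Corollary 2.1

Part (a) follows from (4.2) with $H=K_{v_n}$ and the reduction to (4.4). Both arguments are pathwise, so they allow random parameters.

For (b), use (4.5) and the bound $J_n(\delta)\le C_\delta Q_n(\varepsilon_n,\delta\log2)$. They show that the test in Theorem 2.1(a) is equivalent to $v_n^{-1}e^{-\delta u_n}\to0$ for every $\delta$. This is the condition $u_n/b_n\to\infty$.

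Strong consistency implies in addition that $\sum n^{-1}e^{-\delta u_n}<\infty$ for every $\delta$. If $u_n$ is nondecreasing, then $e^{-\delta u_n}\log n$ is bounded for every $\delta$. Hence $u_n/\log\log n\to\infty$. The converse is part (a). ∎

### 4.4 Proof of Theorem 2.2

Since $f$ is bounded, $EX_1^{-p}<\infty$ for $1\le p<2$. The Marcinkiewicz–Zygmund law gives $\hat\mu-\mu=o(n^{-1/2+\eta})$ almost surely, for every $\eta>0$. By C,

$$\hat\mu-\mu=o\big((\lambda_n\log n)^{-1/2}\big)\quad a.s. \tag{4.8}$$

We may therefore replace $D_n$ by

$$D_n^0=\sup_{y\ge\varepsilon_n}|T_n(y)-ET_n(y)|.$$

The minimizer $\theta$ in the definition of $\psi(t)$ satisfies

$$\theta\Phi'(\theta)-\Phi(\theta)=t,\qquad\psi(t)=\Phi'(\theta).$$

For bounded $t$, both $\theta$ and $\psi(t)$ are of order $\sqrt t$. Write $\psi_n=\psi(L_n/\lambda_n)$, and fix a small $\eta>0$.

*Upper bound.* By (4.2), there is a constant $B$ such that the supremum over $y\ge B\varepsilon_m$ is eventually below $f(0)\psi_m/2$.

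By D, choose a geometrically increasing sequence $n_k$ such that, for large $k$ and $n_{k-1}<m\le n=n_k$, the ratios $m/n$, $v_m/v_n$ and $\varepsilon_m/\varepsilon_n$ lie in $[e^{-\eta},e^\eta]$. By concavity of $\psi$, we then have $\psi_m/\psi_n=1+O(\eta)$.

For $y=e^{z'}\in[\varepsilon_m,B\varepsilon_m]$, let $z$ be the point of $\eta v_n\mathbb Z$ nearest to $z'$. The function

$$s\mapsto K_{v_m}(s)-K\big((v_ms+z'-z)/v_n\big)$$

has $\|\cdot\|_*$-norm at most $C\eta+o(1)$. Hence (4.2) gives, eventually,

$$|T_m(y)-ET_m(y)|\le(1+C\eta)\frac{\mu|M_m(K_{z,v_n})|}{nv_ne^{2z}}+C\eta\psi_n. \tag{4.9}$$

There are $O(1/v_n)$ relevant grid points. At each of them, $w=e^z/\varepsilon_n$ lies in $[e^{-2\eta},2B]$.

Let $\theta$ be the minimizer for $t=L_n/\lambda_n$. By continuity of $f$ at zero,

$$\log Ee^{\pm\theta M_n(K_z)}\le nP(e^{\theta K_z}-1-\theta K_z)=(1+o(1))\lambda_nw^2\Phi(\theta).$$

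Since $\theta\lambda_n\psi_n=L_n+\lambda_n\Phi(\theta)$, Doob's inequality yields

$$\Pr\Big\{\max_{m\le n}|M_m(K_z)|>e^{6\eta}\lambda_nw^2\psi_n\Big\}\le2\exp(-e^{2\eta}L_n).$$

The sum over the grid is $O((\log n_k)^{-e^{2\eta}})$, which is summable in $k$. By (4.9),

$$\limsup\frac{D_n^0}{f(0)\psi_n}\le1+C\eta\quad a.s.$$

*Lower bound.* Take $H=K\chi(\cdot/R)$, with $R$ so large that $\|K-H\|_*\le\eta$. Take points $z$ spaced by $2Rv$ in $[\log\varepsilon,\log\varepsilon+\eta]$. Let $\theta$ be the minimizer for $t=(1-3\eta)L/\lambda$.

Consider (4.3) with mean measure $(1-2\eta)nP$ or $nP$. We have $H\le K$, the function $xe^x-e^x+1$ increases on $[0,\infty)$, and $(1-3\eta)e^{2\eta}\le e^{-\eta}$. Therefore

$$\theta\Lambda'(\theta)-\Lambda(\theta)\le(e^{-\eta}+o(1))L.$$

Also $\Lambda''(\theta)=O(\lambda)$. By the choice of $H$ and the concavity of $\psi$,

$$\Lambda'(\theta)-\Lambda'(0)\ge(1-C\eta)\lambda\psi_n.$$

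For either mean measure, the sum over $z$ of the probabilities in (4.3) therefore satisfies

$$p_n\ge c_\eta v^{-1}e^{-(1-\eta/2)L}=c_\eta v^{-\eta/2}(\log n)^{-1+\eta/2}.$$

Thus $\sum p_n/n=\infty$. By Lemma 4.2 and C, almost surely for infinitely many $n$,

$$\max_zM_n(H_z)\ge(1-C\eta)\lambda\psi_n-O(\sqrt\lambda). \tag{4.10}$$

Here $\sqrt\lambda=o(\lambda\psi_n)$. Applying (4.2) to $K_v-H$, we get $D_n^0\ge(1-C\eta)f(0)\psi_n$ for all large such $n$. Letting $\eta\to0$ proves the first assertion.

Suppose now that $b_n/\log\log n\to\infty$. Then $p_n\ge(\log n)^2$ eventually. Condition the Poisson process with mean measure $nP$ to have exactly $n$ points, an event of probability at least $1/(e\sqrt n)$. This shows that (4.10) fails with probability at most $e\sqrt n\,e^{-p_n}$. These probabilities are summable, so (4.10) holds for all large $n$. ∎

### 4.5 Proof of Theorem 2.3

We first find the tail of the maximum of a smoothed Poisson process. The use of exponential tilting for this purpose follows Rabinowitz and Siegmund [16]; see also [7] and [15].

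**Lemma 4.3** *Let $b\to\infty$, $\lambda/b\to\infty$, $a>0$ and $\lambda a^2\asymp b$. Let $\Pi$ be a Poisson process whose mean measure $\nu$ has density $\lambda(1+o(1/b))$ uniformly on $[-b,b^2+b]$. Put $H=K\chi(\cdot/b)$ and*

$$U(\tau)=\int H(s-\tau)(\Pi-\nu)(ds),\qquad\Theta=e^{-\lambda h(a)}+e^{-\lambda h(-a)}.$$

*Then*

$$\Pr\Big\{\max_{[0,b^2]}|U|>\lambda a\Big\}\sim\frac{\kappa b^2}{2\pi}\Theta,\qquad\Pr\Big\{\max_{[0,2b]}|U|>\lambda a\Big\}=O(b^{3/2}\Theta).$$

**Proof:** Put $\ell=a(\lambda/I_2)^{1/2}\asymp\sqrt b$. Fix $\eta\in(0,1)$, and divide $[0,b^2]$ into cells of equal length $\Delta\sim\eta/\ell$.

For a cell $[t,t+\Delta)$ and a sign $\sigma=\pm1$, put $\xi=\sigma U/(\lambda I_2)^{1/2}$. Let $F$ be the event that the first maximizer of $|U|$ on $[0,b^2]$ lies in this cell, and that $\xi>\ell$ there. With the last cell taken closed, these events partition $\{\max|U|>\lambda a\}$. All estimates below are uniform in the cell.

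*Change of measure.* Uniformly for $|\theta|\le1$,

$$\log Ee^{\theta U(t)}=\lambda\Phi(\theta)(1+o(1/b)).$$

Under the tilted law $\Pr_\theta$, the process $\Pi$ is Poisson with mean measure $e^{\theta H(s-t)}\nu(ds)$. Choose $\theta$ so that $E_\theta U(t)=\sigma\lambda a$. Then $\theta\sim\sigma a/I_2\to0$ and $\lambda\Phi(\theta)=O(b)$.

Put $m=E_\theta\xi$, $\zeta=\xi-m$ and $\ell'=|\theta|(\lambda I_2)^{1/2}\sim\ell$. Then

$$\Pr(F)=e^{-\lambda h(\sigma a)+o(1)}\,E_\theta\big[e^{-\ell'\zeta(t)};F\big]. \tag{4.11}$$

*The mean.* We have $m(t)=\ell$ and

$$m(\tau)=\sigma(\lambda I_2)^{-1/2}\int H(s-\tau)\big(e^{\theta H(s-t)}-1\big)\nu(ds).$$

Let $r(x)=I_2^{-1}\int K(s-x)K(s)\,ds$. Then $m/\ell-r(\cdot-t)$ tends to zero uniformly, together with its first two derivatives. The function $r$ is positive, with $r(0)=1$ and $r''(0)=-\kappa^2$. It is bounded away from 1 outside each neighbourhood of zero.

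Since $\int H'(e^{\theta H}-1)\,ds=0$, we also have $m'(t)=o(\ell/b)=o(1)$. Consequently $m'$ is bounded on the cell.

*The noise.* For $i\le3$, the variable $\zeta^{(i)}(\tau)$ is, under $\Pr_\theta$, a compensated Poisson integral with bounded variance and bounded jumps. Its exponential moments of each fixed order are therefore bounded. On a unit interval, $\sup|\phi|\le\int(|\phi|+|\phi'|)$. By Jensen's inequality, the suprema of $|\zeta|$, $|\zeta'|$ and $|\zeta''|$ over unit intervals also have bounded exponential moments.

Let $G$ be the event that these three functions are at most $\sqrt\ell$ throughout $[0,b^2]$. Then $\Pr_\theta(G^c)\le Cb^2e^{-\sqrt\ell}$.

If $\xi>\ell$ somewhere in the cell, then

$$-\ell'\zeta(t)\le\ell'\Delta\sup_{\rm cell}|\xi'|\le C\Big(1+\sup_{\rm cell}|\zeta'|\Big).$$

The change of measure thus gives $\Pr\{\max_{\rm cell}\xi>\ell\}\le Ce^{-\lambda h(\sigma a)}$. This proves the second assertion of the lemma. It also shows that the two end cells are negligible for the first assertion. By the Cauchy–Schwarz inequality, $G^c$ contributes $o(1/\ell)$ to the expectation in (4.11).

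*An interior cell.* On $G$, every maximizer of $|\xi|$ lies in a fixed neighbourhood of $t$ on which $\xi$ is positive and strictly concave. On the cell, $\xi''=-\kappa^2\ell(1+o(1))$, so

$$\xi'(t+\Delta)=\xi'(t)-\kappa^2\eta+o(1).$$

The maximizer lies in the cell exactly when $\xi'(t)\ge0>\xi'(t+\Delta)$. In that case the maximum lies between $\xi(t)$ and $\xi(t)+\Delta\xi'(t)$.

Hence there are nonrandom intervals $W_-$ and $W_+$, both converging to $[0,\kappa^2\eta]$, such that on $G$

$$\{\zeta(t)>0,\ \zeta'(t)\in W_-\}\subset F\subset\{\ell'\zeta(t)>-2\kappa^2\eta^2,\ \zeta'(t)\in W_+\}.$$

Under $\Pr_\theta$, the vector $(\zeta(t),\zeta'(t))$ is a normalized sum of $\lceil\lambda\rceil$ i.i.d. centered vectors with bounded third moments. Its covariance matrix tends to ${\rm diag}(1,\kappa^2)$. By the multivariate Berry–Esseen theorem [2], its probabilities of convex sets differ from those of the normal law with the same covariance by $O(\lambda^{-1/2})$, uniformly over the sets. Because $\lambda/b\to\infty$, this error is $o(1/\ell)$.

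For fixed $c\ge0$, it follows that

$$\begin{aligned}E_\theta\big[e^{-\ell'\zeta(t)};\ \ell'\zeta(t)>-c,\ \zeta'(t)\in W_\pm\big]&=\int_{-c}^\infty e^{-x}\,{\Pr}_\theta\{-c<\ell'\zeta(t)\le x,\ \zeta'(t)\in W_\pm\}\,dx\\&=\frac{e^c+o(1)}{2\pi\ell}\int_0^{\kappa\eta}e^{-x^2/2}dx.\end{aligned}$$

Take $c=0$ and $c=2\kappa^2\eta^2$. By (4.11),

$$\Pr(F)=\frac{\kappa\Delta}{2\pi}e^{-\lambda h(\sigma a)}\big(1+O(\eta^2)+o(1)\big).$$

Sum over the cells and the two signs, and let $\eta\to0$. ∎

**Proof of the theorem:** Near zero,

$$h(a)=\frac{a^2}{2I_2}-\frac{a^3\int K^3}{6I_2^3}+O(a^4),\qquad h'(a)\sim\frac a{I_2}. \tag{4.12}$$

The function $\Xi_n$ is continuous and strictly decreasing on $[0,1/2]$. Also $\Xi_n(0)\to\infty$ and $\Xi_n(1/2)\to0$. So $a_n$ is well defined, and $\lambda h(\pm a_n)\sim\lambda a_n^2/(2I_2)\sim b$.

Put $a=a_n+x\{I_2/(2\lambda b)\}^{1/2}$. By (4.12),

$$\Xi_n(a)\to e^{-x}. \tag{4.13}$$

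We make three reductions.

1. By (4.8), and since $b\le\log n$ eventually, we may replace $D_n$ by $D_n^0$.
2. Use (4.2) with $b$ in place of $L$. For a large constant $B$, the supremum over $y\ge B\varepsilon$ is below $f(0)a/2$ with probability tending to one. Also, replacing $K_v$ by $H=K\chi(\cdot/b)$ costs $o_P((\lambda b)^{-1/2})$, because $\|K_v-H\|_*=o(1/b)$.
3. What remains depends only on the observations below $2B\varepsilon$. The total variation distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$; see [1]. Here $p=\Pr(X_1\le2B\varepsilon)\to0$, so these observations may be replaced by a Poisson process with the same mean measure.

In the variable $s=v^{-1}\log(X/\varepsilon)$, this Poisson process has intensity

$$\lambda e^{2vs}f(\varepsilon e^{vs})/f(0)=\lambda e^{2vs}(1+o(1/b)),$$

by E. With $U$ defined as in Lemma 4.3, it remains to show that

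$$\Pr\big\{|U(\tau)|\le\lambda e^{2v\tau}a\ \text{ for }0\le\tau\le v^{-1}\log B\big\}\to\exp(-e^{-x}). \tag{4.14}$$

Divide this range into blocks of length $b^2$, separated by gaps of length $2b$. The restrictions of $U$ to different blocks are independent.

On a block or gap starting at $\tau_j$, apply Lemma 4.3 with $\lambda e^{2v\tau_j}$ in place of $\lambda$. The variation of the level within the block changes the exponents by $O(vb^3)=o(1)$. The lemma holds along every admissible sequence, so its conclusions are uniform in $j$.

The exceedance probabilities of the blocks tend to zero uniformly. Their sum is equivalent to

$$\frac\kappa{2\pi}\sum_{\sigma=\pm1}\int_0^{v^{-1}\log B}\exp\{-e^{2v\tau}\lambda h(\sigma a)\}\,d\tau\ \sim\ \frac\kappa{2\pi}\sum_{\sigma=\pm1}\frac{e^{-\lambda h(\sigma a)}}{2vb}=\Xi_n(a).$$

The gaps contribute $O(b^{-1/2})$ in total. Independence and (4.13) now give (4.14).

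Finally, by (4.13) and the monotonicity of $\Xi_n$, the constant $a_n^G$ may replace $a_n$ if and only if $\Xi_n(a_n^G)\to1$. By (4.12),

$$\Xi_n(a_n^G)=\tfrac12\big\{e^{s_n(1+o(1))}+e^{-s_n(1+o(1))}\big\},\qquad s_n\asymp(b^3/\lambda)^{1/2}.$$

This tends to 1 if and only if $\lambda/b^3\to\infty$. ∎
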